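# On the Cost of Estimating Local Differential Privacy up to Rare Events on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who can only sample from a mechanism cannot estimate its level $\epsilon$ of local differential privacy, because the worst leak may lie on arbitrarily rare outputs. Regularity assumptions exclude such leaks, but the provider may violate them. We instead allow every mechanism with $k$ inputs and $m$ outputs. We ask for a level that exceeds the true $\epsilon$ by at most $\gamma$, and at which the mechanism is private up to an additive term $\beta$. For $\epsilon$ in a fixed bounded range, large $m$, $k$ at most polynomial in $m$, small $\beta$ and $\beta\le\gamma\le1$, we prove that the optimal number of samples has order
$$
\frac{m}{\beta\log m}+\frac{km}{\beta\gamma\log^3m}\,
\exp\!\Big(-\Theta\Big(\gamma^{1/4}\sqrt{\log m}+\frac{\sqrt\gamma\,\log m}{\log(e\gamma/\beta)}\Big)\Big).
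$$
The bounds match up to constant factors when $k$ is bounded or $\gamma\le1/\log^2m$. Otherwise they also differ in the constant in the exponent. In particular, for fixed $\gamma$ and $\beta$, one pair of inputs costs $\Theta(m/\log m)$ samples, but each further input costs only $m^{1-\Omega(1)}$.

## I. Introduction

Differential privacy (DP) [2] requires that changing one person's data has little effect on the distribution of what is released. In its local version (LDP) [3], each user applies a randomized mechanism $\mathcal K$ to her own value. The mechanism is $(\epsilon,\beta)$-LDP [4] if
$$\Pr[\mathcal K(x_1)\in S]\le e^\epsilon\Pr[\mathcal K(x_2)\in S]+\beta$$
for all inputs $x_1,x_2$ and all sets $S$ of outputs. It is $\epsilon$-LDP if this holds with $\beta=0$.

The mechanism is often supplied by the party that collects the data. Gorla, Jalouzot, Granese, Palamidessi and Piantanida [1] asked what a user can learn about $\epsilon$ by running it as a black box. They proved that no estimator works for all mechanisms, and gave one for Lipschitz densities with a small enough constant. Their work leaves three difficulties:

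- A provider who lies about smoothness can deceive the estimator.
- Discrete mechanisms are covered only if all output probabilities have a known lower bound.
- The whole mechanism is handled by treating each pair of inputs separately.

We address these difficulties for finite alphabets by relaxing the conclusion and dropping the assumption. Let $\epsilon^\star_\beta$ be the least $\epsilon$ for which $\mathcal K$ is $(\epsilon,\beta)$-LDP, and let $\epsilon^\star=\epsilon^\star_0$. We ask for an estimate with
$$\epsilon^\star_\beta\le\tilde\epsilon\le\epsilon^\star+\gamma. \tag{1}$$
Such an estimate is conclusive in both directions. If it exceeds the advertised level by more than $\gamma$, the provider lied about $\epsilon$. In any case, the mechanism is $(\tilde\epsilon,\beta)$-LDP. We determine what (1) costs.

### A. Our contribution

Let $\mathcal K$ have $k\ge2$ inputs and $m$ outputs. For $0<\beta\le\gamma\le1$, put
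$$
L=\log m,\qquad b=(\gamma L^2)^{1/4},\qquad \omega=b+\frac{b^2}{\log(e\gamma/\beta)},
$$
$$
\mathcal N(\kappa)=\frac m{\beta L}+\frac{km}{\beta\gamma L^3}\,e^{-\kappa\omega}
=\frac m{\beta L}\big(1+kb^{-4}e^{-\kappa\omega}\big). \tag{2}
$$
Fix a range $[0,\bar\epsilon]$ of privacy levels, and let $m$ be large and $\beta$ small. We prove two bounds, with constants $c,C>0$ that depend only on $\bar\epsilon$.

- Every estimator achieving (1) on this range with probability $2/3$ needs $c\,\mathcal N(C)$ samples in expectation. This holds even if it chooses its inputs and its stopping time adaptively (Theorem 1).
- A non-adaptive estimator achieves it with $C\lceil\log(k/\gamma)/L\rceil\,\mathcal N(c)$ samples. Checking a single advertised level takes $C\lceil\log k/L\rceil\,\mathcal N(c)$ samples, and the second of these bounds can also be attained for estimation (Theorem 3).

When $k$ is at most polynomial in $m$, this has the following consequences.

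1. For bounded $k$, the cost is $\Theta\big(\frac m{\beta L}+\frac m{\beta\gamma L^3}\big)$. Precision is therefore free down to $\gamma=1/L^2$. The case $k=2$ also covers central DP on a fixed pair of databases.
2. For $\gamma\le1/L^2$, the cost is $\Theta\big(\frac{km}{\beta\gamma L^3}\big)$.
3. For fixed $\gamma$ and $\beta$, the cost is $O(m/L+km^{1-c'})$ for some $c'>0$. The near-linear price of a single pair is paid only once. If $k=m$, we need polynomially fewer samples than the mechanism has entries.
4. For fixed $\gamma$ and $\beta\le e^{-\sqrt L}$, the cost per additional input is $(m/\beta)\,e^{-\Theta(\sqrt L)}$.

Section II gives the definitions and tools. Section III presents the lower bound, then a check for one pair of inputs, and then the estimator for the whole mechanism. Section IV concludes. Complete proofs are in the appendix.

### B. Related work

Most black-box audits look for evidence against a privacy claim, or estimate privacy under regularity assumptions or within a restricted class of attacks. Examples are [1], [7], [8] and [9].

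Two papers on arbitrary finite mechanisms are closest to ours. Gilbert and McMillan [5] show that pure DP has no finite tester. For approximate DP with accuracy $\beta$ in the additive term, they use $O(m/\beta^2)$ samples per pair and give separate lower bounds in $m$ and in $\beta$. Liu and Oh [6] estimate the additive term of a pair at the optimal cost $m/(\beta^2\log m)$, in the regime where the sample size is polynomial in $m$. Either method can be used to obtain (1), but both solve a harder problem. Our bound for a pair is linear in $1/\beta$ at fixed $\gamma$. Even for $\gamma=0$, checking a claim of pure privacy saves a factor $\log^2m$ over [6] when $\beta\le1/\log^2m$ (Remark 1). Linearity in $1/\beta$ alone could be obtained by learning the mechanism in Hellinger distance. The work here lies in finding the optimal joint dependence on all four parameters.

Our tools come from distribution testing and functional estimation. Poisson sampling, polynomial approximation and moment matching are developed in [10], [11] and [12]. Our lower bound $m/(\beta L)$ adapts the support-size construction of Wu and Yang [11]. Ferreira Pinto and Harms [13] use the behaviour of Chebyshev polynomials outside their interval for testing. Lower bounds for one-sided hypotheses in Gaussian models, sharp up to logarithms, are due to Juditsky and Nemirovski [14] and to Blanchard, Carpentier and Gutzeit [15]. Our other lower bound uses their idea of matching moments across the boundary. Finally, the case $\epsilon=0$ amounts to testing equality of a collection of distributions [16]. Our lower bounds need $\epsilon>0$.

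## II. Preliminaries

Logarithms are natural. The constants $c,C,m_0,\beta_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on a fixed $\bar\epsilon>0$. The values of $c$ and $C$ may change from line to line.

### A. Local differential privacy

Write $p_x(z)=\Pr[\mathcal K(x)=z]$ for $x\in\mathcal X$ and $z\in\mathcal Z$, where $|\mathcal X|=k$ and $|\mathcal Z|=m$. Then $\mathcal K$ is $(\epsilon,\beta)$-LDP if and only if
$$\sum_z\big(p_{x_1}(z)-e^\epsilon p_{x_2}(z)\big)_+\le\beta\quad\text{for all }x_1,x_2.$$
We set $\epsilon^\star_\beta=\infty$ if no finite $\epsilon\ge0$ works. As in [1], an algorithm accesses $\mathcal K$ through a sampler, which on input $x$ returns an independent draw from $p_x$. The letter $\delta$ denotes the confidence.

**Definition II.1.** An *estimator* must, for every $\mathcal K$ and with probability at least $\delta$, either return a number $\tilde\epsilon$ satisfying (1) or correctly report that $\epsilon^\star>\bar\epsilon$.

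**Definition II.2.** A *checker for level $\epsilon$* must accept with probability at least $\delta$ if $\mathcal K$ is $\epsilon$-LDP. It must reject with probability at least $\delta$ if $\mathcal K$ is not $(\epsilon+\gamma,\beta)$-LDP.

An estimator gives a checker for level $\bar\epsilon$: accept when it returns a number that is at most $\bar\epsilon+\gamma$.

### B. Poisson histograms

A *histogram of size $n$* at $x$ records the outputs of $\mathrm{Poi}(n)$ calls to the sampler on $x$. Its entries are independent, with laws $\mathrm{Poi}(np_x(z))$.

For a real polynomial $G$ in several variables, let $\widehat G$ be obtained by replacing each power $\lambda^i$ with $N(N-1)\cdots(N-i+1)$.

**Lemma 1.**

1. If $N\sim\mathrm{Poi}(\lambda)$, then $\Pr(|\sqrt N-\sqrt\lambda|>t)\le2e^{-t^2}$ for $t>0$.
2. If $N_l\sim\mathrm{Poi}(\lambda_l)$ are independent, then $\mathbb E\,\widehat G(N)=G(\lambda)$ and
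$$\mathbb E\,\widehat G(N)^2=\mathbb E\,\big|G\big((\lambda_l+\sqrt{\lambda_l}\,\zeta_l)_l\big)\big|^2 .$$
Here the $\zeta_l$ are independent standard complex Gaussians, so that each $|\zeta_l|^2$ is exponential with mean 1.

### C. Chebyshev polynomials

Let $T_j(\cos\varphi)=\cos j\varphi$. For an integer $D\ge2$, define the polynomial
$$S_D(t)=\frac1{2Dt}\sum_{l=1}^D\big(1-T_l(1-2t)\big).$$

**Lemma 2.** Let $j\ge1$.

1. $|T_j(1+2y)|\le1$ for $y\in[-1,0]$. If $j$ is even, then $T_j\ge-1$ on $\mathbb R$.
2. If $y\in\mathbb C$ is within distance $h$ of $[-1,0]$, then
$$|T_j(1+2y)|\le T_j(1+2h)\le\min\{e^{2j\sqrt h},(2+4h)^j\}.$$
3. If $y\ge y_0$ and $0\le y_0\le1$, then $T_j(1+2y)\gtrsim j^2y\,e^{j\sqrt{y_0}/2}$.
4. On $[0,1]$ we have $tS_D(t)\le1$ and $S_D(t)\gtrsim1/(t+D^{-2})$. On $\mathbb C$ we have $|S_D(t)|\le(6\max\{1,|t|\})^D$.

## III. On the estimation of $\epsilon$ up to rare events

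### A. Impossibility result

**Theorem 1 (Impossibility).** Let $k\ge2$, $m\ge m_0$, $0<\beta\le\beta_0$ and $\beta\le\gamma\le1$. Every checker for level $\bar\epsilon$ with confidence $2/3$ makes at least $c\,\mathcal N(C)$ calls in expectation on some $\bar\epsilon$-LDP mechanism. The same therefore holds for every estimator.

*Proof idea.* We draw the output probabilities from one of two priors with many equal moments. One prior respects the privacy constraint, and the other puts an atom outside it. To obtain the second term of (2), we vary the likelihood ratios near the boundary and hide the violation in one input. To obtain the first term, we vary how rare the outputs are.

### B. Checking a pair of inputs

Fix a reference input $x_0$. Let $\theta,\sigma>0$ be small constants and $A\ge1$ a large one. They are chosen in this order in the appendix. Set
$$
D=2+\lfloor\sigma\omega\rfloor,\qquad\rho=e^D,\qquad
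n=\frac{Am\,(1+b^{-4})}{\beta L\rho},\qquad n_0=e^{2\epsilon}\rho n. \tag{3}
$$
For an ordered pair $(x_1,x_2)$ and an output $z$, write
$$u=np_{x_1}(z),\qquad v=e^\epsilon np_{x_2}(z),\qquad r=e^{2\epsilon}np_{x_0}(z),\qquad w=\rho r.$$
We omit the index $z$ when it is clear. If $\mathcal K$ is $\epsilon$-LDP, then $u\le v\le r$.

So, for any $s\ge r$, privacy places $(u-v)/s$ in $[-1,0]$, where $T_j(1+2y)$ is bounded. A violation moves it past the endpoint $0$, where the slope has order $j^2$. When $D$ is bounded and $s\ge L$, the sampling noise permits a degree $j\asymp s^{1/4}L^{3/4}$. This detects differences of order $\sqrt s/L^{3/2}$ and accounts for the factor $L^3$ in (2).

For rare outputs, a confidence bound $s$ cannot go below about $L/\rho$. There we use $S_D(r/s)/s$ as a polynomial substitute for $1/r$. It depends only on the reference input, so its cost is shared by all pairs.

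**Algorithm 1: check of the ordered pair $(x_1,x_2)$ at level $\epsilon$**

1. Draw independent histograms: $U^\circ,U$ of size $n$ at $x_1$; $V^\circ,V$ of size $e^\epsilon n$ at $x_2$; and $W^\circ,W,W'$ of size $n_0$ at $x_0$.
2. Reject if some $z$ has $\sqrt{U^\circ_z}>\sqrt{V^\circ_z}+4\sqrt L$ or $\sqrt{V^\circ_z}>\sqrt{W^\circ_z/\rho}+4\sqrt L$.
3. For each $z$, set
$$s=\frac{(\sqrt{W^\circ_z}+2\sqrt L)^2}{\rho},\qquad g=(1+s/L)^{1/4},\qquad j=2\Big\lceil\frac{\theta Lg}D\Big\rceil .$$
Let $S=S_D$ if $s\le10L$, and $S\equiv1$ otherwise. Define the polynomial
$$G_z(u,v,w)=T_j(1+2y),\qquad y=\frac{u-v}s\,S\Big(\frac w{\rho s}\Big).$$
4. Reject if the following statistic exceeds $3$, and accept otherwise:
$$H=\sum_{z:\ s_z\le n/\sqrt m}\Big(\frac1m+\frac{W'_z}{n_0}\Big)\,\widehat G_z(U_z,V_z,W_z).$$

**Theorem 2 (Correctness).** Let $m\ge m_0$, $0\le\epsilon\le\bar\epsilon+1$ and $0<\beta\le\gamma\le1$.

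1. If $\mathcal K$ is $\epsilon$-LDP, each ordered pair is rejected with probability at most $m^{-1/3}$.
2. If $\mathcal K$ is not $(\epsilon+\gamma,\beta)$-LDP, there is an ordered pair that is rejected with probability at least $1-m^{-1/3}$.

*Proof sketch.* Step 2 removes gross violations. After that, Lemma 1 shows that $H$ has variance $O(m^{-2/5})$. Under privacy, its mean is at most $2$. Otherwise, for a suitable pair, the violating outputs contribute at least $6$ and all other outputs at least $-2$.

### C. Estimating $\epsilon$ for the whole mechanism

**Algorithm 2: checker for level $\epsilon$**

1. In each of $R=\lceil8\log(k^2/(1-\delta))/L\rceil$ rounds, draw $U^\circ,U,V^\circ,V$ once for every input, and draw $W^\circ,W,W'$ once. Run Algorithm 1 on all ordered pairs with these histograms.
2. Reject if some pair is rejected in at least half of the rounds, and accept otherwise.

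**Theorem 3.** Let $k\ge2$, $m\ge m_0$, $0<\beta\le\gamma\le1$ and $0<\delta<1$. For each $\epsilon\in[0,\bar\epsilon+1]$, Algorithm 2 is a checker whose expected number of calls is at most
$$C\Big\lceil\frac{\log(k/(1-\delta))}{L}\Big\rceil\,\mathcal N(c). \tag{4}$$
There is a non-adaptive estimator that satisfies (4) with $k/\gamma$ in place of $k$ inside the logarithm. There is also an adaptive estimator that satisfies (4) as it stands.

*Proof sketch.* A union bound over the pairs gives the checker. The non-adaptive estimator checks a grid of levels on shared samples. The adaptive one shrinks an interval geometrically, so that its last checks dominate the cost.

### D. On the remaining restrictions

**Remark 1 (No slack in $\epsilon$).** An $(\epsilon+\beta/2,\beta/2)$-LDP mechanism is $(\epsilon,\beta)$-LDP, because $P(S)\le e^{-\beta/2}P(S)+\beta/2$ for every probability $P(S)$. So for checkers with $0\le\gamma<\beta$, Theorems 1 and 3 hold with $\gamma$ replaced by $\beta$. In particular, let $k$ be at most polynomial in $m$ and $\beta\le\min\{\beta_0,1/L^2\}$. Then distinguishing $\epsilon$-LDP from the failure of $(\epsilon,\beta)$-LDP costs $\Theta(km/(\beta^2L^3))$ for each fixed $\epsilon>0$.

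**Remark 2 (Recovering $\epsilon^\star$).** The result of [1] shows that $\beta$ cannot be removed in general. Suppose, however, that for some pair $(x_1,x_2)$ the outputs with $p_{x_1}/p_{x_2}=e^{\epsilon^\star}$ have $p_{x_1}$-probability at least $2\beta/\gamma$. Then $\epsilon^\star_\beta\ge\epsilon^\star-\gamma$, and (1) gives $|\tilde\epsilon-\epsilon^\star|\le\gamma$. The guarantee (1) itself does not rely on this condition.

## IV. Conclusion and Future work

On finite alphabets, an additive term $\beta$ makes black-box estimation of LDP possible without trusting any regularity claim. For a fixed range of $\epsilon$, large $m$, small $\beta$ and $k$ at most polynomial in $m$, the cost is given by (2), up to constant factors and the constant in the exponent.

That constant remains open. So do the sharp cost for much larger $k$, the dependence on very small or very large $\epsilon$, and the corresponding problem for Rényi LDP. We have not optimized the constants or evaluated the algorithms experimentally.

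## References

[1] D. Gorla, L. Jalouzot, F. Granese, C. Palamidessi, P. Piantanida. On the (im)possibility of estimating various notions of differential privacy. arXiv:2208.14414, 2022.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.

[4] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT, 2006.

[5] A. Gilbert, A. McMillan. Property testing for differential privacy. arXiv:1806.06427, 2018.

[6] X. Liu, S. Oh. Minimax rates of estimating approximate differential privacy. arXiv:1905.10335, 2019.

[7] Ö. Askin, T. Kutta, H. Dette. Statistical quantification of differential privacy: a local approach. IEEE S&P, 2022.

[8] T. Kutta, M. Dunsche, Y. Wei, V. Zikas. Sequential auditing for f-differential privacy. arXiv:2602.06518, 2026.

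[9] B. Kim, L. Varshney, D. Alabi. Optimal guarantees for auditing Rényi differentially private machine learning. arXiv:2605.21938, 2026.

[10] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

[11] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 2019.

[12] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. IEEE Transactions on Information Theory, 2018.

[13] R. Ferreira Pinto Jr., N. Harms. Testing support size more efficiently than learning histograms. STOC, 2025.

[14] A. Juditsky, A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. Annals of Statistics, 2002.

[15] G. Blanchard, A. Carpentier, M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. Electronic Journal of Statistics, 2018.

[16] R. Levi, D. Ron, R. Rubinfeld. Testing properties of collections of distributions. Theory of Computing, 2013.

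## Appendix: Proofs

Throughout, let $a=\min\{b,\log(e\gamma/\beta)\}$. Then
$$b^2/a\le\omega\le2b^2/a,\qquad b^2=L\sqrt\gamma,\qquad\omega\le2L. \tag{5}$$

### Proof of Lemma 1

The Chernoff bound for a Poisson tail at $x$ has exponent $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$. This gives part 1.

Unbiasedness is the formula for Poisson factorial moments. For the second moment, fix $\lambda$ and define the Charlier polynomials by
$$e^{-t\lambda}(1+t)^N=\sum_iC_i(N)\,t^i/i!.$$
Then $C_i$ is the estimator associated with the polynomial $(\,\cdot-\lambda)^i$. The product of the generating functions at $t$ and $t'$ has expectation $e^{\lambda tt'}$. Hence the $C_i(N)$ are orthogonal, with squared norms $i!\,\lambda^i$. The variables $(\sqrt\lambda\,\zeta)^i$ are also orthogonal with these squared norms. Expanding $G$ around $\lambda$ in each variable gives part 2. ∎

### Proof of Lemma 2

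Part 1 is standard. For $y\ge0$ we have
$$T_j(1+2y)=\cosh(2j\operatorname{arsinh}\sqrt y)=1+2\sinh^2(j\operatorname{arsinh}\sqrt y).$$

For part 2, write $\xi=1+2y=\cosh(\alpha+i\varphi)$ with $\alpha,\varphi$ real. Then $2\cosh\alpha=|\xi-1|+|\xi+1|\le2+4h$. So $|T_j(\xi)|\le\cosh j\alpha\le T_j(1+2h)$. The two remaining bounds follow from $\operatorname{arsinh}x\le x$ and from $T_j(x)\le(2x)^j$ for $x\ge1$.

For part 3, the polynomial $T_j(1+2y)$ has only negative roots, so its coefficients are positive. Thus $(T_j(1+2y)-1)/y$ is nondecreasing for $y\ge0$, with value $2j^2$ at $0$. At $y_0\in(0,1]$ it is at least $2\sinh^2(j\sqrt{y_0}/2)/y_0$. Now use $\sinh x\gtrsim xe^{x/2}$.

For part 4, put $t=\sin^2\varphi$ with $\varphi\in(0,\pi/2]$. Then
$$tS_D(t)=\frac1D\sum_{l=1}^D\sin^2l\varphi=\frac12-\frac{\cos((D+1)\varphi)\sin D\varphi}{2D\sqrt t}.$$
This is at most $1$, and it is at least $1/4$ if $D\sqrt t\ge2$. If $D\sqrt t<2$, then $\varphi<\pi/D$. In that case $\sin l\varphi\ge\frac2\pi l\sqrt t$ for $l\le D/2$, and so $tS_D(t)\gtrsim D^2t$. Finally, $S_D$ has degree below $D$, and its coefficients have absolute sum at most $T_D(3)\le6^D$. ∎

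### Proof of Theorem 1

Write $\epsilon=\bar\epsilon$. We need two preliminary lemmas.

**Lemma 3.** Let $I$ be a closed interval of length $\ell$, let $t^*$ be at distance $h>0$ from $I$, and let $j\ge1$. There are probability measures $\nu_0$ on $I$ and $\nu_1$ on $I\cup\{t^*\}$, with equal moments up to order $j$, such that $f=\nu_1(\{t^*\})\ge e^{-2j\sqrt{h/\ell}}$.

*Proof.* Take as nodes the $j+1$ extremal points of $T_j$, rescaled to $I$. Let $c_i$ be the values at $t^*$ of the Lagrange basis polynomials. These sum to $1$ and alternate in sign. Interpolating $T_j$ therefore gives
$$\sum_i|c_i|=T_j(1+2h/\ell)\le e^{2j\sqrt{h/\ell}}.$$
Let $\nu_0$ put weights $(c_i)_+$ on the nodes. Let $\nu_1$ put weights $(c_i)_-$ on the nodes and weight $1$ on $t^*$. Normalize both by their common total $\sum_i(c_i)_+$. ∎

**Lemma 4.** Let $\nu_0,\nu_1$ be supported within distance $d$ of $t_0$ and have equal moments up to order $j$. Given $t$, observe independent Poisson variables with means $\lambda_l+\alpha_l(t-t_0)\ge0$, where $\lambda_l>0$. Put $\Lambda=\sum_l\alpha_l^2/\lambda_l$. Suppose that
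$$e\Lambda d^2\le je^{-q},\qquad q\ge1,\qquad qj\ge4L.$$
Then the two mixtures are within total variation distance $m^{-2}$.

*Proof.* Under the law at $t_0$, the likelihood ratios at $t$ and $t'$ have inner product $e^{\Lambda(t-t_0)(t'-t_0)}$. Expand this exponential. The squared $L^2$ distance between the two mixture likelihood ratios is then at most
$$\sum_{i>j}\frac{\Lambda^i(2d^i)^2}{i!}\le4\sum_{i>j}e^{-qi}\le4m^{-4}.$$
Total variation is at most half the $L^2$ distance. ∎

Both constructions below use $M=\lfloor(m-1)/2\rfloor$ pairs of outputs $z_i^\pm$ and one extra output. Let $N$ bound the checker's expected number of calls on $\epsilon$-LDP mechanisms. The terms $o(1)$ tend to zero as $m\to\infty$, uniformly in the other parameters.

**The cost per input.** We may assume $\gamma\ge C_*\beta$ for a large constant $C_*$, taking $\beta_0\le1/C_*$. Indeed, replacing $\gamma$ by $\max\{\gamma,C_*\beta\}$ makes the checker's task easier, and affects only the constants in the claimed bound.

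Let $t_0=\tanh(\epsilon/2)$ and $t^*=1-(1-t_0)e^{-2\gamma}$, so that $h=t^*-t_0\le2\gamma$. Apply Lemma 3 to $I=[t_0-\ell,t_0]$, with the following parameters.

- If $b\le1$, take $\ell=t_0\gamma L^2$, $j=\lceil4L\rceil$, $q=1$ and $d=\ell$. Then $h\le d$ for large $m$, and $f\gtrsim1$.
- If $b>1$, take $\ell=t_0$, $j=\lceil\frac a6\sqrt{t_0/\gamma}\rceil$, $q=1+4L/j$ and $d=1$. Then $f\gtrsim e^{-a/2}\gtrsim\sqrt{\beta/\gamma}$, and $q\lesssim\omega$ by (5).

In both cases $fM\to\infty$, because $a\le\sqrt L$. Also $\mu=9\beta/(f\gamma)$ is at most $1$ if $C_*$ is large.

A vector $(t_1,\dots,t_M)\in[-1,1]^M$ defines a distribution with mass $\mu(1\pm t_i)/(2M)$ on $z_i^\pm$ and mass $1-\mu$ on the extra output. Give the input $x_0$ the constant vector $-t_0$. For all other inputs, draw all coordinates independently from $\nu_0$. The resulting mechanism is always $\epsilon$-LDP, since every coordinate lies in $[-t_0,t_0]$. Hence some $x\ne x_0$ receives at most $N/(k-1)$ calls in expectation.

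In the alternative, draw the coordinates of this $x$ from $\nu_1$. With probability $1-o(1)$, at least $fM/2$ of them equal $t^*$. Each such coordinate satisfies
$$p_{x_0}(z_i^-)-e^{\epsilon+\gamma}p_x(z_i^-)=\frac{\mu(1+t_0)(1-e^{-\gamma})}{2M}\ge\frac{\mu\gamma}{4M}.$$
The sum is then at least $9\beta/8$, so the mechanism is not $(\epsilon+\gamma,\beta)$-LDP.

In a histogram of size $n$ at $x$, the counts of $z_i^\pm$ have means $\lambda(1\pm t_i)$, where $\lambda=n\mu/(2M)$. Thus $\Lambda=2\lambda/(1-t_0^2)$. Choose $n$ so that $e\Lambda d^2=je^{-q}$. By Lemma 4, the two laws of the histogram are within distance $1/m$. Its total count is $\mathrm{Poi}(n)$ whatever the vector, and is at least $\lfloor n\rfloor$ with probability at least $1/2$. Ordering its outputs at random shows that the two laws of the first $\lfloor n\rfloor$ answers at $x$ are within distance $2/m$.

Consider the event that the checker accepts after at most $\lfloor n\rfloor$ calls on $x$. It depends only on those answers and on independent data whose law is the same in both experiments. Markov's inequality gives
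$$\frac23-\frac N{(k-1)n}\le\frac13+o(1).$$
Hence $N\gtrsim kn$, where
$$n\asymp\frac{mf\gamma\,je^{-q}}{\beta d^2}.$$
For $b\le1$, this is of order $m/(\beta\gamma L^3)$. For $b>1$, we have $1\le a\le\omega$ and $j\gamma\gtrsim\sqrt\gamma>1/L$, so $n\gtrsim\frac m{\beta L}e^{-C\omega}$. In both cases we obtain the second term of $\mathcal N(C)$.

**The cost paid once.** Put $j=\lceil4L\rceil$, $\ell=L/10$ and $h=\ell/j^2\asymp1/L$. Take the nodes $y_i$ and weights $c_i$ from the proof of Lemma 3, for $I=[h,h+\ell]$ and $t^*=0$. They satisfy $\sum_i|c_i|\le e^2$.

Add one more node at $h/2$. The old Lagrange weights become
$$c_i'=c_i\,\frac{h/2}{h/2-y_i},\qquad |c'_i|\le|c_i|\,\frac h{y_i},$$
and the new node has weight $1-\sum_ic'_i$. Splitting these weights by sign, as in Lemma 3, gives priors $\nu_0$ on $[h/2,h+\ell]$ and $\nu_1$ on $\{0\}\cup[h/2,h+\ell]$. They have equal moments up to order $j$ and means $O(h)$, and $f=\nu_1(\{0\})\gtrsim1$.

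Let $\eta=(e^\epsilon-1)h/2$ and $n=fM\eta/(5\beta)\asymp m/(\beta L)$. Draw $Y_1,\dots,Y_M$ independently from one of the priors. On $(z_i^+,z_i^-)$, let $P$ have weights $(Y_i+\eta,Y_i)$ and let $Q$ have weights $(Y_i,Y_i+\eta)$. Give the extra output weight $n$ in both. Normalize both by their common total $\Xi=n+\sum_i(2Y_i+\eta)$. One input has distribution $P$, and all the others have $Q$.

Under $\nu_0$ this mechanism is always $\epsilon$-LDP. Under $\nu_1$ we have $\mathbb E(\Xi-n)\lesssim m/L$. So if $\beta_0$ is small, then $\Xi\le2n$ with probability at least $0.9$. With probability $1-o(1)$, at least $fM/2$ of the $Y_i$ vanish. When both events occur, $P$ puts mass at least $fM\eta/(4n)>\beta$ outside the support of $Q$, and so $\epsilon^\star_\beta=\infty$.

Histograms of size $\Xi$ from $P$ and $Q$ have the unnormalized weights as their means. Apply Lemma 4 to the four counts of each pair, with $t_0=d=h+\ell$, $\Lambda\le4/d$ and $q=1$. It follows that the two joint laws of the histograms are within distance $1/m$. Since $\Xi\ge n$, both histograms contain at least $n/2$ draws with probability $1-o(1)$. They can therefore be used to simulate the checker for $n/2$ calls. The event that it accepts within these calls gives
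$$\frac23-\frac{2N}n\le\frac13+0.1+o(1).$$
Thus $N\gtrsim m/(\beta L)$. Averaging the two lower bounds proves the theorem. ∎

### Proof of Theorem 2

We take $\theta\le1/4$, $\sigma\le\theta/4$ and $m$ large. Then $D\le\theta L$ by (5), and so
$$\theta Lg/D\le j\le4\theta Lg/D. \tag{6}$$

By Lemma 1, with probability at least $1-6m^{-3}$, the square root of every entry of $U^\circ,V^\circ,W^\circ$ is within $2\sqrt L$ of the square root of its mean. Condition on histograms with this property. Then, for every $z$,
$$\max\{r,4L/\rho\}\le s\le2r+32L/\rho. \tag{7}$$
Since $\rho\ge e^2$, the inequality $s>10L$ implies $s\le4r$.

An $\epsilon$-LDP mechanism passes step 2. If another mechanism is rejected there, there is nothing to prove. So we may assume that step 2 is passed, which implies
$$\sqrt u\le\sqrt v+8\sqrt L,\qquad\sqrt v\le\sqrt r+8\sqrt L.$$
Writing $\Delta=u-v$, we obtain
$$u,v\lesssim r+L,\qquad\operatorname{dist}(\Delta,[-r,0])\lesssim\sqrt{(r+L)L}. \tag{8}$$

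**Claim 1.** *If $\theta$ is small enough, then $\operatorname{Var}H\lesssim m^{-2/5}$.*

Fix $z$, and perturb $(u,v,w)$ as in Lemma 1. Let $\Delta'$ and $y'$ be the perturbed values of $\Delta$ and $y$. Put $\Gamma=1+|\zeta|^2/L$, where $|\zeta|^2=\sum_{l=1}^3|\zeta_l|^2$.

Suppose first that $s>10L$. By (7) and (8), $y'=\Delta'/s$ is within distance $h\lesssim\sqrt{L\Gamma/s}$ of $[-1,0]$. Thus $\sqrt h\lesssim\Gamma/g$. Lemma 2(2) and (6) give
$$|T_j(1+2y')|\le e^{C\theta L\Gamma}. \tag{9}$$

Suppose now that $s\le10L$. Then $|\Delta'|/s\lesssim\rho\Gamma$. The perturbed argument of $S_D$ has modulus at most $1+|\zeta|/\sqrt{\rho s}\le2\Gamma$. Since $\rho=e^D$, Lemma 2(4) gives $2+4|y'|\le(C\Gamma)^{2D}$. Here $g<2$, so $jD\le8\theta L$. Lemma 2(2) again gives (9).

The constant in (9) is absolute. Fix $\theta$ so that $2C\theta\le1/10$. Then Lemma 1 yields
$$\mathbb E\,\widehat G_z^{\,2}\le m^{1/10}\,\mathbb E\,e^{|\zeta|^2/10}\le2m^{1/10}.$$
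Write $\pi=p_{x_0}$. The summands of $H$ are independent, and every retained output has $\pi(z)\le s/n\le m^{-1/2}$. Also $n_0\ge m/L$. Therefore
$$\operatorname{Var}H\le2m^{1/10}\sum_{z\text{ retained}}\Big[\Big(\frac1m+\pi(z)\Big)^2+\frac{\pi(z)}{n_0}\Big]\lesssim m^{-2/5}.$$
This proves Claim 1. From now on $\theta$ is fixed, and hidden constants do not depend on $\sigma$ or $A$.

The mean of the statistic is
$$\mathbb EH=\sum_{z\text{ retained}}\Big(\frac1m+\pi(z)\Big)G_z(u,v,w). \tag{10}$$
If $\mathcal K$ is $\epsilon$-LDP, then $-r\le\Delta\le0$. With $t=r/s\in[0,1]$, this gives $-1\le-tS(t)\le y\le0$. Hence $\mathbb EH\le2$, and Chebyshev's inequality proves part 1.

For part 2, assume that $\mathcal K$ is not $(\epsilon+\gamma,\beta)$-LDP.

**Claim 2.** *There are an ordered pair and a set $B\subseteq\mathcal Z$, both independent of the samples, such that $\sum_B\Delta>\beta n/2$, and such that $\Delta>0$ and $\Delta\gtrsim\gamma r$ on $B$.*

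Take $x,x'$ with $\sum_z(p_x-e^{\epsilon+\gamma}p_{x'})_+>\beta$. Split the outputs where the summand is positive into $B_1$, where $2e^{\epsilon+1}p_x\ge\pi$, and the remainder $B_2$. One of these sets contributes more than $\beta/2$.

If it is $B_1$, use the pair $(x,x')$ and $B=B_1$. If it is $B_2$, use the pair $(x_0,x)$ and $B=B_2$. On $B_2$ we have $\pi>e^{\epsilon+\gamma}p_x$ and $\pi-e^\epsilon p_x\ge\pi/2\ge p_x$. In both cases $\sum_B\Delta>\beta n/2$, and on $B$ we have $u>e^\gamma v$ and $u\gtrsim r$. Hence $\Delta\ge(1-e^{-\gamma})u\gtrsim\gamma r$. This proves Claim 2.

We now consider this pair. All of $B$ is retained in $H$. Indeed, Claim 2 and (8) give $r\lesssim L/\gamma^2$ on $B$, so $s\lesssim L/\gamma^2$. On the other hand, $\rho\le m^{1/4}$ and $\beta\le\gamma$ give $n/\sqrt m\ge m^{1/4}/(\gamma^2L^3)$.

**Claim 3.** *If $\sigma$ is small enough and $A$ is large enough, then every $z\in B$ has $G_z>0$ and*
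$$\frac\Delta{G_z}\le\frac\beta{12}\Big(\frac nm+e^{-2\epsilon}r\Big)=\frac{\beta n}{12}\Big(\frac1m+\pi(z)\Big).$$

Recall that $\beta n/m=A(1+b^{-4})/(L\rho)$. Put $r_0=L/(\rho D^2)$. Then
$$y\gtrsim\Delta/(r+r_0).$$
For $s\le10L$, this follows from Lemma 2(4) and (7). For $s>10L$, it follows from $s\le4r$.

If $r\le r_0$, apply Lemma 2(3) with $y_0=0$. Together with (6), it gives
$$\frac\Delta{G_z}\lesssim\frac{r_0}{j^2}\lesssim\frac1{L\rho}\le\frac{\beta n}{Am},$$
which suffices.

If $r>r_0$, then $y\gtrsim\Delta/r\gtrsim\gamma$. Put $\tau=j\sqrt\gamma\ge\theta b^2g/D$. Lemma 2(3) gives a constant $c_1>0$ with
$$\Delta/G_z\lesssim\gamma r\,\tau^{-2}e^{-2c_1\tau}. \tag{11}$$
Since $r\le s\le Lg^4$, we have $\gamma r\le b^4g^4/L\lesssim\tau^4D^4/(b^4L)$. So (11) also gives
$$\frac\Delta{G_z}\lesssim\frac{D^4e^{-c_1\tau}}{b^4L}. \tag{12}$$
If $\sigma\omega\ge1$, then $D\le3\sigma\omega$, and (5) gives $\tau\ge\theta a/(6\sigma)$. We distinguish three cases.

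- *Case $\sigma\omega<1$.* Here $D=2$ and $\rho=e^2$. The right side of (12) is $O(\beta n/(Am))$.
- *Case $\sigma\omega\ge1$ and $a=b$.* For small $\sigma$ we have $D\le6\sigma b\le b\le c_1\tau$. The right side of (12) is at most $1/(L\rho)\le\beta n/(Am)$.
- *Case $\sigma\omega\ge1$ and $a=\log(e\gamma/\beta)$.* Put $J=c_1\theta/(3\sigma)$. For small $\sigma$ we have $\tau\ge1$ and $J\ge1$, so $e^{-2c_1\tau}\le e^{-Ja}\le e^{-J}\beta/\gamma$. The right side of (11) is at most $e^{-J}\beta r$.

Taking $\sigma$ small and then $A$ large proves Claim 3.

By Claims 2 and 3, the outputs in $B$ contribute at least $12\sum_B\Delta/(\beta n)>6$ to (10). Since $j$ is even, the other outputs contribute at least $-2$. Thus $\mathbb EH>4$. Claim 1 and Chebyshev's inequality prove part 2. ∎

### Proof of Theorem 3

**The checker.** An event of probability at most $m^{-1/3}$ occurs in at least half of $R$ independent rounds with probability at most $(4m^{-1/3})^{R/2}\le m^{-R/8}$, for large $m$. Theorem 2 and a union bound over the pairs show that Algorithm 2 is a checker.

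One round makes $O(kn+\rho n)$ calls in expectation. Since $\rho\ge e^{\sigma\omega}$ and $b\le\omega$,
$$kn\lesssim\frac{km}{\beta Lb^4}(1+b^4)e^{-\sigma\omega}\lesssim\frac{km}{\beta Lb^4}e^{-\sigma\omega/2}.$$
Also $\rho n\lesssim m/(\beta L)$ if $b>1$, and $\rho n\lesssim kn$ if $b\le1$. This proves (4).

**The non-adaptive estimator.** Run the checker with parameters $(\gamma/2,\beta/2)$ at every multiple of $\gamma/2$ in $[0,\bar\epsilon+\gamma/2]$. Divide the error probability $1-\delta$ equally among these $O(1/\gamma)$ levels. Return $\gamma/2$ plus the smallest accepted level. If no level is accepted, report $\epsilon^\star>\bar\epsilon$.

Suppose that no check errs. Then a returned value satisfies $\epsilon^\star_\beta\le\tilde\epsilon\le\bar\epsilon+\gamma$. If $\epsilon^\star\le\bar\epsilon$, some level in $[\epsilon^\star,\epsilon^\star+\gamma/2]$ is accepted. So the answer is correct in every case.

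The union bound does not require the checks to be independent. They can all read their histograms from one Poisson stream of samples per input, whose length is the largest that any level needs. This gives the stated cost.

**The adaptive estimator.** If $\gamma\ge1/m$, the previous estimator already satisfies (4). So assume $\gamma<1/m$. Then $b\le1$ and $\mathcal N(c)\asymp km/(\beta\gamma L^3)$.

First run the non-adaptive estimator with precision $1/m$ and error probability $(1-\delta)/3$. Its cost is within (4). If it reports $\epsilon^\star>\bar\epsilon$, repeat that report. Otherwise it returns some $\tilde\epsilon_0\le\bar\epsilon+1/m$. Set $\epsilon_+=\tilde\epsilon_0$ and $\epsilon_-=\max\{0,\tilde\epsilon_0-1/m\}$. We maintain the invariant
$$\epsilon_-\le\epsilon^\star,\qquad\epsilon^\star_\beta\le\epsilon_+ .$$

While the width $d=\epsilon_+-\epsilon_-$ exceeds $\gamma$, run the checker on fresh samples at level $\epsilon_-+d/3$. Use parameters $(d/3,\beta/3)$ and error probability $(1-\delta)\gamma/(6d)$. If it accepts, decrease $\epsilon_+$ by $d/3$. If it rejects, increase $\epsilon_-$ by $d/3$. A correct check preserves the invariant, so the final value of $\epsilon_+$ satisfies (1).

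The width shrinks by a factor $2/3$ at each step, so the error probabilities of these checks sum to at most $(1-\delta)/2$. Since $d\le1/m$, the step of width $d$ costs at most
$$C\,\frac{km}{\beta dL^3}\Big(\Big\lceil\frac{\log(k/(1-\delta))}L\Big\rceil+\log\frac d\gamma\Big).$$
The sum of $(1+\log(d/\gamma))/d$ over all steps is $O(1/\gamma)$. The total cost is therefore within (4). ∎
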